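# Listing Separators and Adjustment Sets in Causal Graphs with Linear and Quadratic Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Zander, Liśkiewicz and Textor reduced covariate adjustment in directed acyclic graphs (DAGs) and maximal ancestral graphs (MAGs) to $m$-separation. For a graph with $n$ nodes and $m$ edges, they listed all adjustment sets with delay $O(n(n+m))$ and all minimal ones with delay $O(n^3)$. The latter bound was recently lowered to $O(n(n+m))$. We improve both of the original delays by a factor of $n$. All adjustment sets can be listed with delay $O(n+m)$ in linear space. All minimal ones can be listed with delay $O(n^2)$ after $O(n(n+m))$ preprocessing, using memory proportional to the number of sets listed. In polynomial space we obtain delay $O(n^{2+\varepsilon})$ after polynomial preprocessing. The same delays hold for the minimal $a$–$b$ separators of an undirected graph, where the bound for dense graphs had been cubic since 1997. All algorithms are deterministic. A reduction from Orthogonal Vectors shows that a truly subquadratic delay for minimal sets, counted from the start of the computation, would refute the Orthogonal Vectors conjecture.

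## 1 Introduction

A causal graph tells an analyst which covariates remove confounding between exposures $X$ and outcomes $Y$ [2]. The answer is rarely unique. If $x\to y$ is confounded by $r$ disjoint paths $x\leftarrow u_i\leftarrow w_i\to y$, then there are $3^r$ adjustment sets, of which $2^r$ are minimal. The choice among them may depend on information that the graph does not contain, such as the quality of the measurements. It is therefore useful to list the options, and the relevant cost is the *delay* between consecutive outputs.

Shpitser et al. [3] characterized the adjustment sets of a DAG. Van der Zander, Liśkiewicz and Textor [1] made this characterization constructive and extended it to MAGs, and Perković et al. [4] extended it to equivalence classes. The main result of [1] identifies the adjustment sets with the separators of a subgraph, and thereby solves the problems of testing, finding and listing them under constraints $I\subseteq Z\subseteq R$.

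A single adjustment set, even a minimal one, can now be found in linear time [1, 5]. Listing has remained more expensive by a factor of $n$. For all sets, the best delay known to us is still the $O(n(n+m))$ of [1]; Wienöbst et al. [6] cite it as the reason why linear delay for front-door sets seemed out of reach. For minimal sets, van der Zander, Mohammadi and Liśkiewicz [7] recently obtained $O(n(n+m))$ in place of $O(n^3)$. On dense graphs this is still cubic.

The cubic bound is inherited from the classical problem of listing the minimal separators of an undirected graph [8]. Shen and Liang [9] and Berry et al. [10] spend $O(n^3)$ time per separator and store the separators already found. Takata [11] achieves delay $O(nm)$ in polynomial space.

This paper keeps the criterion of [1] and strengthens both of its enumeration guarantees. Table 1 summarizes the results, which are stated formally in Theorem 2.

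| Sets to be listed | Delay in [1] | Best previous delay | This paper |
|---|---|---|---|
| all | $O(n(n+m))$ | $O(n(n+m))$ [1] | $O(n+m)$, in linear space |
| minimal | $O(n^3)$ | $O(n(n+m))$ [7] | $O(n^2)$, after $O(n(n+m))$ preprocessing |
| minimal, in polynomial space | $O(n^3)$ | $O(n(n+m))$ [7] | $O(n^{\omega+\varepsilon})$; or $O(n^{2+\varepsilon})$ after polynomial preprocessing |

*Table 1: Delays for listing separators and adjustment sets. Here $\omega$ is the matrix multiplication exponent and $\varepsilon>0$ is any constant. Adjustment in MAGs requires one initial amenability test. The last row improves on [7] only when $m$ is polynomially larger than $n^{\omega-1}$ and $n$, respectively.*

The linear delay comes from an exchange property of separators. The quadratic delay comes from storing *executions of a graph search* instead of separators. The classical algorithms run up to $n$ searches per separator, and most of these rediscover a known one. We recognize such a search in $O(n)$ time without reading any edge of the graph beyond one row of its adjacency matrix. Nourine and Raynaud [12] used a dictionary to save a similar factor for families closed under union. In their setting a candidate can be written down before it is looked up, whereas here computing the candidate is the expensive step. The polynomial-space algorithm combines Takata's backtracking with the batching of Makino and Uno [14] and Comin and Rizzi [15], and with a connectivity routine of Nogler et al. [13].

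Section 2 fixes notation and states the results we rely on. Section 3 contains the algorithms for separators and the hardness result. Section 4 applies them to adjustment in DAGs and MAGs. Section 5 proves an auxiliary lemma.

## 2 Preliminaries

### 2.1 General background

**Separation.** Let $\mathcal G=(V,E)$ be an ancestral graph [16], possibly with undirected edges. Parents, ancestors and anteriors are denoted by $\mathit{Pa}$, $\mathit{An}$ and $\mathit{Ant}$. We fix disjoint non-empty sets $X,Y\subseteq V$ and sets $I\subseteq R\subseteq V\setminus(X\cup Y)$.

A walk is *$Z$-open* if every inner occurrence of a node is a collider exactly when that node is in $Z$. A set $Z\subseteq V\setminus(X\cup Y)$ is a *separator* if no $Z$-open walk joins $X$ to $Y$. A set is *admissible* if $I\subseteq Z\subseteq R$. An admissible separator or adjustment set is *$I$-minimal* if no proper subset containing $I$ is also one.

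The *augmented graph* $\mathcal G^a$ joins two nodes if $\mathcal G$ has a path between them whose inner nodes are all colliders. We use three known facts.

* **(F1)** [16] A set $Z$ is a separator if and only if it meets every $X$–$Y$ path in $(\mathcal G_{\mathit{Ant}(X\cup Y\cup Z)})^a$.
* **(F2)** [1, Lemma 1] If $Z$ is a separator and $J\subseteq Z$, then $Z\cap \mathit{Ant}(X\cup Y\cup J)$ is a separator.
* **(F3)** [16, Section 6] Replace each edge $u\leftrightarrow v$ by $u\leftarrow l\to v$ and each edge $u-v$ by $u\to s\leftarrow v$, with new nodes $l$ and $s$. Let $S_0$ be the set of the new nodes $s$. Then $Z\subseteq V$ is a separator in $\mathcal G$ if and only if $Z\cup S_0$ is a separator in the resulting DAG.

The algorithm FindSep of [1] returns an admissible separator, or reports that none exists, in time $O(n+m)$.

**Complexity.** Operations on pointers and on $O(\log n)$-bit numbers have unit cost. The delay includes the time after the last output. It also includes the time before the first output, unless a preprocessing time is stated.

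Let $\omega(k)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times n^k$ matrix, and let $\omega=\omega(1)$. For fixed $k$ and $\varepsilon>0$, such a product of matrices with $O(\log n)$-bit integer entries takes time $O(n^{\omega(k)+\varepsilon})$ and polynomial space. We have $\omega<2.372$ [27], and a recent preprint gives $\omega\le 9/4$ [28]. Clearly $\omega(k)\ge k+1$, and Lotti and Romani [18] proved
$$\lim_{k\to\infty}\bigl(\omega(k)-k\bigr)=1. \tag{1}$$

### 2.2 Identification via covariate adjustment

A set $Z$ disjoint from $X\cup Y$ is an *adjustment set* in a DAG if $P(y\mid \mathit{do}(x))=\sum_z P(y\mid x,z)P(z)$ for all distributions consistent with the DAG. It is an adjustment set in a MAG if it is one in every DAG that the MAG represents. As in [1], MAGs used for adjustment have no undirected edges.

A causal path from $X$ to $Y$ is *proper* if only its first node is in $X$. Let $\mathit{PCP}$ be the set of nodes outside $X$ on such paths, and let $\mathit{Dpcp}$ be the set of their descendants. The *proper back-door graph* $\mathcal G^{pbd}$ is obtained by deleting all directed edges from $X$ to $\mathit{PCP}$. These objects can be computed in linear time.

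An edge $x\to d$ of a MAG is *visible* if there is a path $w\to u_1\leftrightarrow\dots\leftrightarrow u_r=x$ or $w\leftrightarrow u_1\leftrightarrow\dots\leftrightarrow u_r=x$, with $r\ge1$, such that all $u_i$ are parents of $d$ and $w$ is not adjacent to $d$ [19]. The MAG is *amenable* if all directed edges from $X$ to $\mathit{PCP}$ are visible. This can be tested in time $O(n(n+m))$ [1].

**Theorem 1** ([1, Theorems 1 and 3], building on [3]; see also [4]). *Let $\mathcal G$ be a DAG or an amenable MAG. Then $Z$ is an adjustment set if and only if $Z\cap\mathit{Dpcp}=\emptyset$ and $Z$ is a separator in $\mathcal G^{pbd}$. A MAG that is not amenable has no adjustment set.*

## 3 Algorithms for listing $m$-separators in ancestral graphs

### 3.1 Listing all separators with linear delay

The algorithm of [1] branches on an arbitrary node, so it may pay for $n$ branchings before it reaches an output. We only branch on nodes that immediately give a new separator. Write $Z\triangle v$ for the symmetric difference of $Z$ and $\{v\}$. Say that $v$ is *reached from $X$* if some $Z$-open walk starts in $X$ and ends in $v$, and likewise for $Y$.

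**Lemma 1.** *Let $Z$ be a separator and $v\notin X\cup Y$. Then $Z\triangle v$ is a separator if and only if $v$ is not reached from both $X$ and $Y$.*

*Proof.* Suppose that a walk from $X$ to $Y$ is $(Z\triangle v)$-open. It is not $Z$-open, so it visits $v$. Its part up to the first visit and its part from the last visit are both $Z$-open. Hence $v$ is reached from both sides.

Conversely, take shortest $Z$-open walks from $X$ to $v$ and from $Y$ to $v$. Each contains $v$ only at its end. Join them at $v$. On the resulting walk, every inner node other than $v$ satisfies the openness condition for both $Z$ and $Z\triangle v$, and $v$ satisfies it for exactly one of the two. The walk is not $Z$-open, so it is $(Z\triangle v)$-open. ∎

Thus two runs of Bayes-Ball [17] find, in time $O(n+m)$, all nodes $v$ for which $Z\triangle v$ is a separator. The next lemma shows that these single changes suffice. For nested separators it goes back to Tian et al. [20].

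**Lemma 2 (Exchange property).** *If $Z\neq Z'$ are separators in a DAG, then $Z\triangle v$ is a separator for some $v\in Z\triangle Z'$.*

*Proof.* Let $J=Z\cap Z'$ and $W=\mathit{An}(X\cup Y\cup J)$. For all sets between $J$ and $W\setminus(X\cup Y)$, (F1) refers to the same augmented graph. Therefore:

$(*)$ Among these sets, every superset of a separator is a separator.

Fix a topological order and distinguish four cases.

1. $Z\not\subseteq W$. Let $v$ be the last node of $Z\setminus W$. It is not an ancestor of a node of $W$ or of another node of $Z\setminus W$. Hence $Z\cap\mathit{An}(X\cup Y\cup(Z\setminus\{v\}))=Z\setminus\{v\}$, which is a separator by (F2). Since $J\subseteq W$, we have $v\notin Z'$.
2. $Z\subseteq W$ and there is a node $v\in(Z'\cap W)\setminus Z$. Then $Z\cup\{v\}$ is a separator by $(*)$.

In the remaining cases $Z\subseteq W$ and $Z'\cap W=J$, so $J$ is a separator by (F2).

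3. $Z\ne J$. For any $v\in Z\setminus J$, the set $Z\setminus\{v\}$ is a separator by $(*)$.
4. $Z=J$. Then $Z'\setminus W=Z'\setminus Z$ is non-empty. Let $v$ be its first node. We have $Z'\cap \mathit{An}(X\cup Y\cup J\cup\{v\})=Z\cup\{v\}$, which is a separator by (F2). ∎

In the following algorithm, arguments are passed by value. The rule of alternating outputs is taken from Uno [21].

```
function ListSep(G, X, Y, I, R)
    Z ← FindSep(G, X, Y, I, R)
    if Z ≠ ⊥ then Visit(Z, R \ I, 0)

procedure Visit(Z, F, depth)
    if depth is even then output Z
    while there is v ∈ F such that Z △ v is a separator do
        F ← F \ {v}
        Visit(Z △ v, F, depth + 1)
    if depth is odd then output Z
```

*Analysis of the Algorithm.* By (F3) we may assume that $\mathcal G$ is a DAG. We add $S_0$ to $I$ and $R$ and omit it from the outputs. The size of the graph remains $O(n+m)$.

We show by induction on $|F|$ that Visit outputs exactly the separators $Z'$ with $Z'\triangle Z\subseteq F$, each once. Let the loop choose $v_1,\dots,v_r$, and put $F_i=F\setminus\{v_1,\dots,v_i\}$. By induction, the $i$-th recursive call outputs the separators with $v_i\in Z'\triangle Z\subseteq F_{i-1}$. These classes are disjoint, and they miss only the separators with $Z'\triangle Z\subseteq F_r$. By Lemma 2 and the exit condition of the loop, the only such separator is $Z$. For the initial call, the condition $Z'\triangle Z\subseteq R\setminus I$ says that $Z'$ is admissible.

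Call entering or leaving Visit an *event*. By Lemma 1, consecutive events are $O(n+m)$ steps apart. The events without an output are entering at odd depth and leaving at even depth. Either is followed by entering at even depth, leaving at odd depth, or termination. So at least every second event produces an output.

We keep single copies of $Z$ and $F$ and undo the changes on return. The active calls together remove each node from $F$ at most once, so the space is linear. ∎

**Proposition 1.** *All admissible separators of an ancestral graph can be listed with delay $O(n+m)$ and space $O(n+m)$.*

### 3.2 Minimal separators and their sides

We first pass to an undirected graph. Moralization is as hard as Boolean matrix multiplication [22], so we do not use the quadratic bound stated for it in [1]. The hub nodes below are used for DAGs in [7].

**Lemma 3.** *In time $O(\min\{n(n+m),\,n^{\omega+\varepsilon}\})$ one can construct an undirected graph $H$ with at most $n$ nodes, two of them called $a$ and $b$, such that the admissible $I$-minimal separators of $\mathcal G$ are exactly the sets $I\cup S$ with $S$ an inclusion-minimal $a$–$b$ separator of $H$.*

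*Proof.* Let $W=\mathit{Ant}(X\cup Y\cup I)$ and $C=(R\cap W)\setminus I$. By (F2), every admissible $I$-minimal separator has the form $I\cup S$ with $S\subseteq C$. For all sets of this form, (F1) refers to $(\mathcal G_W)^a$.

Let $D$ range over the connected components of the bidirected part of $\mathcal G_W$, singletons included. Two nodes are adjacent in $(\mathcal G_W)^a$ exactly when they are joined by an undirected edge or lie in a common set $D\cup \mathit{Pa}(D)$.

Build a graph $\Gamma$ from the nodes $W$ and the undirected edges of $\mathcal G_W$. For each $D$, add a hub adjacent to all of $D\cup\mathit{Pa}(D)$. Add a node $a$ adjacent to all of $X$ and a node $b$ adjacent to all of $Y$. Finally delete $I$. The graph $\Gamma$ has size $O(n+m)$. For $S\subseteq C$, the set $I\cup S$ is a separator of $\mathcal G$ if and only if $S$ separates $a$ from $b$ in $\Gamma$.

Let $H$ have node set $V_H=C\cup\{a,b\}$. Join two nodes if $\Gamma$ has a path between them with no inner node in $V_H$. A subset of $C$ separates $a$ from $b$ in $H$ if and only if it does so in $\Gamma$, which proves the correspondence.

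One search per node constructs $H$ in time $O(n(n+m))$. Alternatively, let $Q$ be the 0/1 matrix recording which nodes of $V_H$ have a neighbor in which of the at most $2n$ components of $\Gamma-V_H$. The edges of $H$ are those of $\Gamma[V_H]$ together with the non-zero off-diagonal entries of $QQ^{\top}$. ∎

If $a$ and $b$ are adjacent, there is nothing to list, so we assume that they are not. We store $H$ as an adjacency matrix and number its nodes. Let $N(A)$ be the set of nodes outside $A$ with a neighbor in $A$, and let $N[A]=A\cup N(A)$. For a set $T$ containing $b$, let $K(T)$ be the component of $b$ in $H[T]$.

A set $S$ is a minimal $a$–$b$ separator exactly when the components $A\ni a$ and $B\ni b$ of $H-S$ are different and satisfy $N(A)=N(B)=S$. We then call $B$ a *side* and write $A(B)$ for $A$. Sides and minimal separators determine each other, so it suffices to list the family $\mathcal B$ of all sides. Define
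$$B_0=K(V_H\setminus N[a]),\qquad M(B)=N(B)\setminus N(b),\qquad B_v=K(B\setminus N(v))\quad\text{for }v\in M(B).$$

The step from $B$ to $B_v$ is the classical way to generate separators [8–11]. We prove the properties we need.

**Lemma 4.**

1. *$B_0$ is a side and contains every side.*
2. *If $B$ is a side and $v\in M(B)$, then $B_v$ is a side and $B_v\subsetneq B$.*
3. *Let $B^*\subseteq B$ be sides. Every $v\in N(B)$ lies in exactly one of $A(B^*)$ and $N(B^*)$. It lies in $A(B^*)$ if and only if $v\in M(B)$ and $B^*\subseteq B_v$. If $B^*\ne B$, this happens for at least one $v$.*

*Proof.* Let $A'$ be a connected set with $a\in A'$ and $b\notin N[A']$. Then $B'=K(V_H\setminus N[A'])$ is a side. Indeed, $N(B')\subseteq N(A')$, so $A'$ lies in a second component of $H-N(B')$, and each node of $N(B')$ has a neighbor in both components.

For (1), take $A'=\{a\}$. Every side is connected, contains $b$ and avoids $N[a]$, so it lies in $B_0$.

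For (2), take $A'=A(B)\cup\{v\}$. Since $B=K(V_H\setminus N[A(B)])$, we get $B'=B_v$. The inclusion is strict because $v$ has a neighbor in $B$.

For (3), the connected set $A(B)$ avoids $N[B]\supseteq N[B^*]$, so $A(B)\subseteq A(B^*)$. Each $v\in N(B)=N(A(B))$ therefore lies in $N[A(B^*)]$, which is the disjoint union of $A(B^*)$ and $N(B^*)$. Thus $v\in A(B^*)$ if and only if $B^*\subseteq B\setminus N(v)$. As $B^*$ is connected and contains $b$, this is equivalent to $v\in M(B)$ and $B^*\subseteq B_v$. Finally, if $N(A(B))$ misses the connected set $A(B^*)$, then $A(B^*)=A(B)$, and hence $B^*=B$. ∎

### 3.3 Listing minimal separators with quadratic delay

Computing all $B_v$ for one side $B$ takes up to $n$ searches of cost $O(n^2)$. We now show how to run only those searches that produce a new side.

Consider the following procedure for computing $K(T)$. Mark $b$ and its neighbors, and put the neighbors into a queue in increasing order. While the queue is not empty, remove its first node $u$ and ask the *question* "$u\in T$?". If the answer is yes, mark the unmarked neighbors of $u$ and append them in increasing order. The *transcript* of $T$ is the sequence of questions and answers. It has length at most $n$ and is computed in time $O(n^2)$.

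**Lemma 5.** *At each point, the next question, or the decision to stop, depends only on the earlier answers. Two sets $T,T'$ containing $b$ have the same transcript if and only if $K(T)=K(T')$.*

*Proof.* The procedure accesses $T$ only through its questions, which gives the first statement. The set $K(T)$ consists of $b$ and the nodes answered yes, so the transcript determines $K(T)$.

Conversely, each node $u$ that is asked about is adjacent to a node of $K(T)$. Hence $u\in T$ if and only if $u\in K(T)$. By induction on the questions, $T$ and $K(T)$ have the same transcript. So $K(T)$ determines the transcript. ∎

By the first statement, the transcripts of any non-empty collection of sides form a binary trie. Its inner nodes are labeled by questions, its edges by answers, and its leaves by the stored sides.

The operation Lookup$(T)$ starts at the root and answers the questions it meets from the bit vector of $T$. It *succeeds* if it arrives at a leaf and *fails* if a required edge is missing. It takes $O(n)$ time. The path it follows is a prefix of the transcript of $T$, and it is the whole transcript if it ends in a leaf. Lemma 5 therefore gives:
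$$\text{Lookup}(T)\text{ succeeds}\iff K(T)\text{ is stored}. \tag{2}$$
Note that this test does not compute $K(T)$.

```
function ListMinSep(G, X, Y, I, R)
    construct H
    Store(V_H \ N[a])
    while Todo is not empty do
        remove a side B from Todo and compute M(B)
        for all v ∈ M(B) do
            T ← B \ N(v)
            if Lookup(T) fails then Store(T)
        Tick

procedure Store(T)
    compute the transcript of T and insert it into the trie
    append K(T) to the queues Todo and Out
    Tick

procedure Tick
    on the 1st, 3rd, 5th, ... call:
        remove a side B from Out and output I ∪ N(B)
```

*Analysis of the Algorithm.* By Lemma 4, only sides are stored, and by (2) none is stored twice. To see that every side $B^*$ is stored, choose an inclusion-minimal set $B$ among the finally stored sides that contain $B^*$. One exists because $B_0$ is stored. If $B\ne B^*$, Lemma 4 gives $v\in M(B)$ with $B^*\subseteq B_v\subsetneq B$. The side $B_v$ is stored once $B$ has been processed, which contradicts the choice of $B$.

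Between two calls of Tick, the algorithm forms and looks up at most $n$ sets $T$, each in time $O(n)$. It also computes at most one transcript and a constant number of neighborhoods, each in time $O(n^2)$. So consecutive calls are $O(n^2)$ steps apart, and every second call produces an output.

It remains to check that Out is never empty when an output is due. Suppose that $s$ sides have been stored and $p\le s$ have been completely processed. Then Tick has been called $s+p$ times, and the number of outputs requested is $\lceil(s+p)/2\rceil\le s$. At the end $s=p=|\mathcal B|$, so all sides are output.

When $t$ sets have been output, $s\le 2t$. Each stored side occupies $O(n)$ words. ∎

**Proposition 2.** *After $H$ has been constructed, all admissible $I$-minimal separators can be listed with delay $O(n^2)$. The first $t$ outputs require space $O(n^2+nt)$.*

### 3.4 Listing minimal separators in polynomial space

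The trie can become exponentially large. To avoid it, we arrange the sides in a tree and run many searches at once. The following lemma is proved in Section 5.

**Lemma 6.** *Fix an integer $k\ge1$ and $\varepsilon>0$. Given an undirected graph $H$ with at most $n$ nodes and at most $n^k$ node sets $T_i$, the components of all graphs $H[T_i]$ can be computed deterministically in time $O(n^{\omega(k)+\varepsilon})$ and polynomial space.*

The tree is a version of Takata's [11] in which every tree node is a solution. Its nodes are pairs $(B,U)$, where $B$ is a side and $U\subseteq N(B)$. Such a pair represents the family
$$\mathcal B(B,U)=\{B^*\in\mathcal B: B^*\subseteq B,\ U\subseteq N(B^*)\}.$$
For $v\in M(B)$, put $U_v=U\cup\{u\in M(B):u<v\}$. The *children* of $(B,U)$ are the pairs $(B_v,U_v)$ with $U_v\subseteq N(B_v)$.

**Lemma 7.** *The family $\mathcal B(B,U)$ is the disjoint union of $\{B\}$ and the families represented by the children of $(B,U)$.*

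*Proof.* Let $B^*\in\mathcal B(B,U)$ with $B^*\neq B$. By Lemma 4(3), the set $N(B)\cap A(B^*)$ has a least element $v$, and we have $v\in M(B)$, $B^*\subseteq B_v$ and $U_v\subseteq N(B^*)$. Each node of $U_v$ lies outside $B$ and has a neighbor in $B^*\subseteq B_v$. Hence $U_v\subseteq N(B_v)$. So $(B_v,U_v)$ is a child, and its family contains $B^*$.

Conversely, let $B^*$ belong to the family of a child $(B_v,U_v)$. Then $B^*\in\mathcal B(B,U)$ and $B^*\neq B$. Lemma 4(3) shows that $v\in A(B^*)$. The smaller nodes of $M(B)$ lie in $N(B^*)$, so $v$ is the least element of $M(B)\cap A(B^*)$. Thus $B^*$ determines the child. ∎

Consequently, the tree with root $(B_0,\emptyset)$ contains each side exactly once. Its depth is less than $n$ by Lemma 4(2), and each pair has at most $n$ children. We traverse it in rounds, as Comin and Rizzi [15] do for maximal cliques.

```
function ListMinSepBatch(G, X, Y, I, R, k)
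    construct H;  q ← n^(k−1);  Pool ← {(B_0, ∅)}
    while Pool is not empty do
        remove the q deepest pairs from Pool (all pairs if there are fewer)
        for these pairs, compute all sets N(B), B_v and N(B_v) together
        insert their children into Pool
        append their sets I ∪ N(B) to the queue Out
```

*Analysis of the Algorithm.* Correctness follows from Lemma 7. A round involves at most $qn=n^k$ sets $B\setminus N(v)$, and Lemma 6 yields all $B_v$. The neighborhoods $N(B)$ and $N(B_v)$ are obtained from two products with the adjacency matrix. The remaining work is $O(n^{k+1})$. Thus a round takes at most $\tau=O(n^{\omega(k)+\varepsilon})$ steps.

Pairs of depth $j+1$ are inserted only in a round that removes a pair of depth $j$. Such a round also removes all pairs of depth $j+1$ that were present. Hence Pool never holds more than $qn$ pairs of any one depth, and its size is polynomial.

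For $k=1$, every round produces one set, which we output at once. The delay is $O(n^{\omega+\varepsilon})$, and this bound also covers the construction of $H$.

For $k>1$, call a round *short* if it removes fewer than $q$ pairs. The minimum depth in Pool never decreases. A short round removes all pairs, so it increases this minimum or ends the algorithm. There are therefore at most $n$ short rounds.

We treat the first $n+1$ rounds as preprocessing. In each later round we output $q$ sets from Out, one after every $\lceil\tau/q\rceil$ steps, and the remainder of the $q$ sets when the round ends. After $r\ge n+1$ rounds, between $(r-n)q$ and $rq$ sets have been produced, and $(r-n-1)q$ have been output. So Out then holds between $q$ and $(n+1)q$ sets. It never runs empty during the next round, and it has polynomial size. When Pool is empty, we output the rest of Out.

The delay is $O(\tau/q+n)=O(n^{\omega(k)-k+1+\varepsilon})$. By (1), a sufficiently large constant $k$ makes this $O(n^{2+2\varepsilon})$, and $\varepsilon$ was arbitrary. ∎

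**Proposition 3.** *For every $\varepsilon>0$, all admissible $I$-minimal separators can be listed in polynomial space with delay $O(n^{\omega+\varepsilon})$. They can also be listed in polynomial space with delay $O(n^{2+\varepsilon})$ after polynomial preprocessing.*

After the construction of $H$, neither of the last two algorithms uses $\mathcal G$. This gives the following statement for the classical problem.

**Corollary 1.** *The minimal $a$–$b$ separators of an undirected graph with $n$ nodes can be listed with delay $O(n^2)$. In polynomial space they can be listed with the delays of Proposition 3.*

### 3.5 The hardness of listing minimal separators

In view of Proposition 1, one might hope for linear delay for minimal sets as well. The obstacle is the Orthogonal Vectors problem: given $p_1,\dots,p_h,q_1,\dots,q_h\in\{0,1\}^d$, decide whether $\langle p_i,q_j\rangle=0$ for some $i,j$.

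**Proposition 4.** *From an instance of Orthogonal Vectors one can construct, in time $O(hd)$, a DAG with $2h+d+2$ nodes and $O(hd)$ edges such that the first three outputs of any listing of its minimal separators decide the instance. Here $X$ and $Y$ are singletons, $I=\emptyset$, and all other nodes are in $R$. The same holds for minimal adjustment sets.*

*Proof.* The nodes are $x$, $y$, and the elements of $P=\{p_1,\dots,p_h\}$, $Q=\{q_1,\dots,q_h\}$ and $C=\{c_1,\dots,c_d\}$. Add edges from all of $P\cup C$ to $x$ and from all of $Q\cup C$ to $y$. For $u\in P\cup Q$, add $u\to c_t$ if the vector $u$ has a one in coordinate $t$.

Every node is an ancestor of $x$ or $y$. In the augmented graph, the neighbors of $x$ are $P\cup C$ and the neighbors of $y$ are $Q\cup C$. Moreover, $p_i$ and $q_j$ are adjacent exactly when they are not orthogonal. By (F1), the minimal separators are the sets $C\cup S$, where $S$ is a minimal vertex cover of the bipartite graph of non-orthogonal pairs.

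If there is no orthogonal pair, the only such covers are $P$ and $Q$. If $p_i$ and $q_j$ are orthogonal, some minimal cover omits both, and it differs from $P$ and $Q$. Hence an orthogonal pair exists if and only if one of the first three outputs (or of all outputs, if there are fewer) differs from $C\cup P$ and $C\cup Q$.

The node $x$ has no children. By Theorem 1, separators and adjustment sets therefore coincide. ∎

Preprocessing time and delay $O((n+m)^{2-\delta})$, for some $\delta>0$, would thus solve Orthogonal Vectors in time $O((hd)^{2-\delta})$. The Orthogonal Vectors conjecture (see [25]) excludes this already for $d=h^{o(1)}$, where $m=n^{1+o(1)}$. The conjecture is only an assumption, and several related hypotheses have recently been announced to be false (see [26]). The reduction itself and all our upper bounds are unconditional.

The case $d=h$ explains the preprocessing in Proposition 2. Reducing it to $O(n^2)$ would decide in quadratic time whether the Boolean product of two square matrices has a zero entry. We know of no such algorithm.

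## 4 Adjustment in DAGs and MAGs

To keep the bound $O(n^{\omega+\varepsilon})$ for MAGs, we need a faster amenability test.

**Lemma 8.** *Amenability of a MAG can be tested in time $O(n^{\omega+\varepsilon})$ and polynomial space.*

*Proof.* For $u\in\mathit{Pa}(d)$, call $(u,d)$ *good* if there is an edge $w\to u$ or $w\leftrightarrow u$ with $w$ not adjacent to $d$. Such a node $w$ differs from $d$ and is not a parent of $d$. One Boolean matrix product determines all good pairs.

Apply Lemma 6 with $k=1$ to the graph formed by the bidirected edges and to the $n$ sets $\mathit{Pa}(d)$. By the definition of visibility, $x\to d$ is visible if and only if the component of $x$ within $\mathit{Pa}(d)$ contains a node $u$ with $(u,d)$ good. This can be read off for all edges in time $O(n^2)$. ∎

We can now state the main result.

**Theorem 2.** *Let $\mathcal G$ be a DAG or a MAG with $n$ nodes and $m$ edges, and let $X,Y,I,R$ be as in Section 2. Fix $\varepsilon>0$ and put $\pi=\min\{n(n+m),\,n^{\omega+\varepsilon}\}$. There are deterministic algorithms with the following guarantees.*

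* *(a) All adjustment sets $Z$ with $I\subseteq Z\subseteq R$ are listed with delay $O(n+m)$ and space $O(n+m)$. For a MAG, the listing is preceded by an amenability test taking time $O(\pi)$.*
* *(b) All $I$-minimal adjustment sets $Z$ with $I\subseteq Z\subseteq R$ are listed with delay $O(n^2)$, after preprocessing time $O(\pi)$. Listing the first $t$ sets uses space $O(n^2+nt)$.*
* *(c) The sets in (b) are listed in polynomial space with delay $O(n^{\omega+\varepsilon})$. After polynomial preprocessing, they are listed in polynomial space with delay $O(n^{2+\varepsilon})$.*

*Proof.* If $\mathcal G$ is a MAG, test amenability by the algorithm of [1] or by Lemma 8, and stop if the test fails. Compute $\mathit{Dpcp}$ and $\mathcal G^{pbd}$, and stop if $I$ meets $\mathit{Dpcp}$. By Theorem 1, there is nothing to list in either case.

Otherwise put $R'=R\setminus\mathit{Dpcp}$. The graph $\mathcal G^{pbd}$ is ancestral, since it is a subgraph of $\mathcal G$. By Theorem 1, the adjustment sets between $I$ and $R$ are exactly the separators of $\mathcal G^{pbd}$ between $I$ and $R'$. The two families therefore also have the same inclusion-minimal members. Part (a) now follows from Proposition 1, part (b) from Lemma 3 and Proposition 2, and part (c) from Proposition 3. ∎

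## 5 Auxiliary results: proof of Lemma 6

Nogler et al. [13] compute the components of many induced subgraphs by merging parts in rounds, with the connecting edges supplied by witnesses of Boolean matrix products. Alon and Naor [23] showed how to find witnesses deterministically. We need these ideas for very unbalanced products, so we give a complete proof.

A *product* will mean a multiplication of the adjacency matrix of $H$ by an $n\times n^k$ matrix with entries in $\{0,\dots,n\}$. It suffices to use polylogarithmically many products and $n^{k+1}\operatorname{polylog} n$ further steps. We identify the nodes with numbers in $\{1,\dots,n\}$.

**Claim.** *Given at most $n^k$ node sets $W_i$, one can find within these bounds an element of $E_{u,i}=N(u)\cap W_i$ for every pair $(u,i)$ with $E_{u,i}\neq\emptyset$.*

*Proof.* For a node set $Q$, one product gives all numbers $c_{u,i}=|E_{u,i}\cap Q|$. A second product gives the sum of the elements of each set $E_{u,i}\cap Q$. If $c_{u,i}=1$, this sum is the required element, and we say that $Q$ *solves* the pair.

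Let $\ell=\lceil\log_2 n\rceil+2$. Group the pairs with $E_{u,i}\neq\emptyset$ by the integer $r\le \ell$ for which $\mu_{u,i}=|E_{u,i}|/2^r$ lies in $(1/8,1/4]$. Let $\mathcal P$ be the set of unsolved pairs in one group. We will find a set $Q$ that solves at least a $3/32$ fraction of $\mathcal P$. Then $O(\log n)$ repetitions per group solve all pairs.

We use a standard small sample space (cf. [24]). Let $\mathbb F$ be the field with $2^s$ elements, where $2\ell^2\le2^s<4\ell^2$, and view its elements as $s$-bit vectors. Let $f_x$ be the polynomial of degree less than $\ell$ whose coefficients are the binary digits of $x$. For $\alpha\in\mathbb F$, $\gamma\in\{0,1\}^s$ and $\beta\in\{0,1\}$, put
$$F=\{x:\langle\gamma,f_x(\alpha)\rangle\equiv\beta \pmod 2\}.$$
There are $O(\ell^4)$ choices of $(\alpha,\gamma,\beta)$. For a uniformly random choice, $\Pr[x\in F]=1/2$. For $x\ne y$, we have $f_x(\alpha)=f_y(\alpha)$ with probability at most $1/(2\ell)$. For every other $\alpha$, the events $x\in F$ and $y\in F$ are independent. Hence
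$$\Pr[x,y\in F]\le\lambda/4,\qquad\text{where }\lambda=1+\frac1{2\ell}\text{ and }\lambda^r<2.$$

Define
$$\Phi_j(Q)=\sum_{(u,i)\in\mathcal P}\Bigl(2^{-j}c_{u,i}-(\lambda/4)^j\,c_{u,i}(c_{u,i}-1)\Bigr).$$
The two probability bounds give $\mathbb E_F[\Phi_{j-1}(Q\cap F)]\ge\Phi_j(Q)$. Start with $Q=V_H$. For $j=r,\dots,1$, try all sets $F$, using one product for each, and replace $Q$ by the set $Q\cap F$ that maximizes $\Phi_{j-1}$. The final set satisfies
$$\Phi_0(Q)\ge\Phi_r(V_H)\ge\sum_{\mathcal P}\bigl(\mu_{u,i}-2\mu_{u,i}^2\bigr)\ge\tfrac3{32}|\mathcal P|.$$
Each term of $\Phi_0(Q)$ equals $c_{u,i}(2-c_{u,i})$. This is $1$ if $c_{u,i}=1$ and at most $0$ otherwise. So $Q$ solves at least $\frac3{32}|\mathcal P|$ pairs. ∎

*Proof of Lemma 6.* For each $i$ we maintain a partition of $T_i$ into connected parts, starting with singletons. Each part is labeled by its least node.

In one round, we go through all bit positions $j$ and both values $\beta\in\{0,1\}$. Let $W_i$ consist of the nodes of $T_i$ whose label has value $\beta$ in position $j$, and apply the Claim. If $u\in T_i$ has the opposite bit and a neighbor in $W_i$, we obtain an edge of $H[T_i]$ that leaves the part of $u$.

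Different labels differ in some bit. So we obtain such an edge for every part that is not yet a component of $H[T_i]$. We merge the parts along these $O(n\log n)$ edges, in time $O(n\log n)$ for each $i$. This at least halves the number of parts that are not components. After $O(\log n)$ rounds, all parts are components. ∎

## 6 Discussion

Listing all adjustment sets of a DAG costs asymptotically no more per set than finding one. For minimal sets, the delay in Theorem 2(b) is linear in the size of the adjacency matrix. Its time bounds, including the time to the first output, are never worse than those of [1, 7], and the delay is asymptotically smaller whenever $m/n$ is unbounded.

Our algorithms concern separators, so they apply to other criteria that reduce to separation. For example, the generalized front-door sets of a DAG are the separators of one subgraph that lie inside a set computable in linear time [7]. Propositions 1–3 therefore apply to them directly. The same holds for adjustment in CPDAGs and PAGs after the reduction of [4].

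Three limitations remain. The delay $O(n^2)$ needs memory that grows with the output, and we do not know how to attain it in polynomial space. The delay $O(n^{2+\varepsilon})$ needs preprocessing and space whose exponents grow as $\varepsilon$ decreases, so that result is of theoretical interest only. Finally, Proposition 4 does not exclude a subquadratic delay after longer preprocessing, nor a delay $O(n+m)$ for undirected graphs. We leave both questions open.

## References

[1] B. van der Zander, M. Liśkiewicz, J. Textor. Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence* 270 (2019) 1–40. arXiv:1803.00116.

[2] J. Pearl. *Causality*, 2nd ed. Cambridge University Press, 2009.

[3] I. Shpitser, T. VanderWeele, J. Robins. On the validity of covariate adjustment for estimating causal effects. *UAI*, 2010.

[4] E. Perković, J. Textor, M. Kalisch, M. H. Maathuis. Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *JMLR* 18 (2018).

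[5] B. van der Zander, M. Liśkiewicz. Finding minimal d-separators in linear time and applications. *UAI*, 2019.

[6] M. Wienöbst, B. van der Zander, M. Liśkiewicz. Linear-time algorithms for front-door adjustment in causal graphs. *AAAI*, 2024. arXiv:2211.16468.

[7] B. van der Zander, E. Mohammadi, M. Liśkiewicz. Minimal front-door adjustment sets: Fast algorithms for a generalized complete criterion. arXiv:2612.29405, 2026.

[8] T. Kloks, D. Kratsch. Listing all minimal separators of a graph. *SIAM J. Comput.* 27 (1998).

[9] H. Shen, W. Liang. Efficient enumeration of all minimal separators in a graph. *Theoret. Comput. Sci.* 180 (1997).

[10] A. Berry, J.-P. Bordat, O. Cogis. Generating all the minimal separators of a graph. *Int. J. Found. Comput. Sci.* 11 (2000).

[11] K. Takata. Space-optimal, backtracking algorithms to list the minimal vertex separators of a graph. *Discrete Appl. Math.* 158 (2010).

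[12] L. Nourine, O. Raynaud. A fast algorithm for building lattices. *Inform. Process. Lett.* 71 (1999).

[13] J. Nogler, A. Totschnig, V. Vassilevska Williams. Asteroidal triples and friends in (likely necessary) matrix multiplication time. arXiv:2610.22133, 2026.

[14] K. Makino, T. Uno. New algorithms for enumerating all maximal cliques. *SWAT*, 2004.

[15] C. Comin, R. Rizzi. An improved upper bound on maximal clique listing via rectangular fast matrix multiplication. *Algorithmica* 80 (2018).

[16] T. Richardson, P. Spirtes. Ancestral graph Markov models. *Ann. Statist.* 30 (2002).

[17] R. D. Shachter. Bayes-Ball: The rational pastime. *UAI*, 1998.

[18] G. Lotti, F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoret. Comput. Sci.* 23 (1983).

[19] J. Zhang. Causal reasoning with ancestral graphs. *JMLR* 9 (2008).

[20] J. Tian, A. Paz, J. Pearl. Finding minimal d-separators. Technical Report R-254, UCLA, 1998.

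[21] T. Uno. Two general methods to reduce delay and change of enumeration algorithms. Technical report, National Institute of Informatics, 2003.

[22] M. Wienöbst, S. Weichwald, L. Henckel. Linear-time primitives for algorithm development in graphical causal inference. arXiv:2506.15758, 2025.

[23] N. Alon, M. Naor. Derandomization, witnesses for Boolean matrix multiplication and construction of perfect hash functions. *Algorithmica* 16 (1996).

[24] N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms* 3 (1992).

[25] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348 (2005).

[26] N. Chukhin. Exhaustive search is hard to beat in constant depth for Hyperclique and Orthogonal Vectors. arXiv:2611.06231, 2026.

[27] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.

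[28] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
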